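# PROPER SCORING UNDER GROUP REWARD NORMALIZATION: IMPOSSIBILITY FROM TWO INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When GRPO scores a group of probability reports against one random outcome, its normalization can move the favored report away from the truth. A recent theorem shows that this happens for every strictly proper binary score, and that the best available answer can reverse. The existing proof argues by contradiction and classifies all scores whose two outcome variances always agree. We give a direct proof that needs no lemma. The equal mixture of the reports 1/2 and 3/4 is a counterexample for every score, because the definition of strict propriety at these two truths already makes the variances positive and unequal. A similar comparison proves the multiclass theorem, and a counting argument removes its positive-stabilizer assumption. We also shorten the proof of the finite-group phase theorem.

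## 1 INTRODUCTION

A strictly proper score rewards a forecaster most, on average, for stating the true probability (Savage, 1971; Gneiting & Raftery, 2007). GRPO modifies this reward before learning from it: rewards within a group are centered and divided by their standard deviation (Shao et al., 2024). If the group shares one outcome, each possible outcome gets its own divisor. Is there a proper score for which this is always harmless?

Bereket & Leskovec (2025) found overconfidence for the logarithmic and Brier scores and hypothesized that it extends to other proper scores. Anonymous (2026), called *the source paper* below, proved that no strictly proper binary score is safe for all policies. We take that result, its Theorem 3.3 together with the answer reversal of its Corollary 3.4, as the main theorem.

The proof becomes short once one report is placed at 50%. Suppose a model answers either 50% or 75% to a question about a coin. Answering 75% gains some amount on heads and gives up some amount on tails. For a fair coin, 50% must be the better answer, so the loss exceeds the gain. For a coin with 75% heads, 75% must be better, so the loss is less than three times the gain. Hence both amounts are positive and they differ. Up to a factor of two, they are the standard deviations used for normalization.

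This note contributes:

1. **A direct proof of the main theorem.** One explicit policy fails for every score, every stabilizer, and every interior truth, always in the same direction.
2. **Extensions by the same comparison.** We treat all finitely supported policies on one side of 1/2, and prove multiclass impossibility, now including zero stabilizer.
3. **A short proof of the finite-group phase theorem.** Counting coefficient signs replaces a likelihood-ratio calculation.

The first item is complete in Section 3.1 and is independent of the others.

## 2 BACKGROUND AND MOTIVATION

**Unequal divisors change the target.** Multiplying a proper score by an outcome-dependent weight makes the reweighted distribution optimal (Gneiting & Ranjan, 2011). For GRPO, this identity appears as Theorems 3.1 and B.6 of the source paper and as Proposition 2 of Ye et al. (2026). We repeat its one-line derivation and claim no novelty for it. An impossibility proof must also show that the divisors can be positive and unequal, whatever the score.

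**The existing proof classifies the scores with equal divisors.** The source paper assumes that the variances agree for every two-report policy. It proves that the two score coordinates are then related by a translation or a reflection (its Proposition B.1), and rules out each case. This yields an unspecified pair of reports. A monotonicity lemma (its Lemma A.1) makes that pair's variances positive, and a formula for the normalized decision threshold gives the reversal.

**The closest earlier argument.** While proving a null-set result, Appendix B.3.1 of the source paper shows that equal-variance pairs straddle 1/2. This gives a second route to the theorem, and it implies that our pair has unequal variances. That route uses Lemma A.1, the location of pairwise decision thresholds, and monotonicity of the expected score on each side of 1/2. The source paper's Proposition B.4 obtains the direction of distortion for continuously differentiable scores, through an integral representation.

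**What is simplified.** Comparing two reports at their own truths is a standard device in the theory of proper scores (see Savage, 1971; Schervish, 1989). It is also the first step of Lemma A.1. Our observation is that, with one report at 1/2, this first step already is the required variance inequality. The classification, the case analysis, and the monotonicity statements can all be dropped.

## 3 HOW ONE PAIR OF REPORTS DISTORTS EVERY SCORE

Let $S:(0,1)\times\{0,1\}\to\mathbb R$ be a score, and write

$$U_p(q)=pS(q,1)+(1-p)S(q,0).$$

We call $S$ *strictly proper* if, for each $p\in(0,1)$, the only maximizer of $U_p$ is $q=p$. No continuity or boundedness is assumed.

A policy $\nu$ is a finitely supported distribution of reports. For $Q\sim\nu$, let $\mu_y$ and $\sigma_y$ be the mean and standard deviation of $S(Q,y)$. Fix a stabilizer $\tau\ge0$ and set $a_y=\sigma_y+\tau$. When $a_0,a_1>0$, the standardized population payoff is

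$$G_{p,\nu}(q)=p\,\frac{S(q,1)-\mu_1}{a_1}+(1-p)\,\frac{S(q,0)-\mu_0}{a_0}.\tag{1}$$

The score is *calibrated* for $\nu$ if $p$ maximizes $G_{p,\nu}$ for each $p\in(0,1)$.

### 3.1 THE MAIN THEOREM

**Theorem 3.1 (Universal impossibility, with a fixed policy).** Let $\nu$ be uniform on $\{1/2,3/4\}$. For every finite-valued strictly proper binary score, $0<\sigma_1<\sigma_0$. For every $\tau\ge0$ and $p\in(0,1)$, the payoff $G_{p,\nu}$ has a unique maximizer on $(0,1)$, and this maximizer exceeds $p$. In particular, no such score is calibrated for all nondegenerate finitely supported policies.

*Proof.* Put $d_1=S(\tfrac34,1)-S(\tfrac12,1)$ and $d_0=S(\tfrac12,0)-S(\tfrac34,0)$, so that

$$U_p(\tfrac34)-U_p(\tfrac12)=p\,d_1-(1-p)\,d_0.\tag{2}$$

By strict propriety, (2) is negative at $p=1/2$ and positive at $p=3/4$. That is,

$$d_1<d_0<3d_1.\tag{3}$$

The outer terms force $d_1>0$. Since $\sigma_y=|d_y|/2$, we get $0<\sigma_1<\sigma_0$.

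In (1), the scores $S(q,1)$ and $S(q,0)$ have the positive coefficients $p/a_1$ and $(1-p)/a_0$. Dividing by their sum shows that $G_{p,\nu}$ is a constant plus a positive multiple of $U_{T(p)}$, where

$$T(p)=\frac{p}{p+(1-p)\,a_1/a_0}.\tag{4}$$

Its unique maximizer is therefore $T(p)\in(0,1)$, and $T(p)>p$ because $a_1<a_0$. ∎

**Corollary 3.2 (The best available answer reverses).** For the same policy, every such score, and every $\tau\ge0$, there is an open interval of truths at which $U_p$ strictly prefers $1/2$ to $3/4$, while $G_{p,\nu}$ strictly prefers $3/4$ to $1/2$.

*Proof.* The difference (2) changes from negative to positive at $\theta=d_0/(d_0+d_1)\in(0,1)$. Since $T$ is continuous and $T(\theta)>\theta$, every $p$ slightly below $\theta$ satisfies $p<\theta<T(p)$. ∎

This proves Theorem 3.3 and Corollary 3.4 of the source paper in full.

The variance comparison uses propriety at two truths, and one would not suffice. For any $p_0$, the score $S(q,0)=S(q,1)=-|q-p_0|$ uniquely favors $p_0$ at truth $p_0$, yet its two variances always agree.

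### 3.2 EVERY ONE-SIDED POLICY SHIFTS THE TARGET TOWARD ITS SIDE

Write $o(q)=q/(1-q)$ for the odds of $q$.

**Proposition 3.3 (The odds bound the scale ratio).** Let $S$ be strictly proper, and let $\nu$ have smallest report $\ell$ and largest report $h>\ell$. Then

$$0<o(\ell)\,\sigma_1<\sigma_0<o(h)\,\sigma_1.\tag{5}$$

For every $\tau\ge0$ and $p\in(0,1)$, the unique maximizer of $G_{p,\nu}$ lies above $p$ if $\ell\ge1/2$, and below $p$ if $h\le1/2$.

A variance is a weighted sum of squared pairwise gaps, so it is enough to repeat (3) for each pair (Appendix A). This confirms the direction hypothesized by Bereket & Leskovec (2025) in the case of one-sided policies with frozen population statistics.

### 3.3 THE SAME COMPARISON WITH MORE OUTCOMES

For $k\ge2$ outcomes, truths and reports lie in the open simplex $\Delta_k^\circ$. Strict propriety means that $q=p$ uniquely maximizes $\sum_y p_yS(q,y)$. With $\mu_y,\sigma_y,a_y$ as before, the payoff is

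$$G_{p,\nu}(q)=\sum_{y=1}^k p_y\,\frac{S(q,y)-\mu_y}{a_y}.$$

**Theorem 3.4 (Multiclass impossibility).** Let $S$ be finite-valued and strictly proper, and let $\nu$ be uniform on any two distinct reports $x,z$ with $x_1,z_1\ge1/2$. Then $\sigma_1<\max_y\sigma_y$. Whenever all $a_y$ are positive, in particular when $\tau>0$, the unique maximizer of $G_{p,\nu}$ differs from $p$ at every interior truth.

*Proof.* Put $D_y=S(z,y)-S(x,y)$, so $\sigma_y=|D_y|/2$. Strict propriety gives

$$x\cdot D<0<z\cdot D.\tag{6}$$

If $|D_1|$ were maximal, then for both $q=x$ and $q=z$,

$$\Big|\sum_{y>1}q_yD_y\Big|\le(1-q_1)|D_1|\le q_1|D_1|.$$

Both products in (6) would be nonnegative if $D_1\ge0$, and nonpositive if $D_1\le0$. This is impossible, so $\sigma_1<\max_y\sigma_y$.

Normalizing the coefficients as in (4), the unique maximizer is the probability vector proportional to $(p_y/a_y)_y$. It differs from $p$ because the $a_y$ are not all equal. ∎

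This proves Theorem B.7 of the source paper. That theorem assumes $\tau>0$ to exclude zero denominators. The assumption can be removed.

**Proposition 3.5 (No stabilizer is needed).** For every score in Theorem 3.4, the reports can be chosen so that all $\sigma_y$ are positive. Multiclass impossibility therefore also holds at $\tau=0$.

Appendix B finds the second report by counting points in a finite grid.

## 4 THE FINITE-GROUP PHASE BY COUNTING SIGNS

Return to binary outcomes. Take reports $x<z$ with gaps $d_1=S(z,1)-S(x,1)$ and $d_0=S(x,0)-S(z,0)$, both positive by Appendix A. Draw $n\ge2$ independent reports, each equal to $z$ with probability $r$. Score them against one independent Bernoulli($p$) outcome. Standardize using the group's own mean and divisor-$n$ standard deviation, with stabilizer $\tau>0$.

Set

$$c_j=\frac{\sqrt{j(n-j)}}{n},\qquad b_y(c)=\frac{d_yc^2}{d_yc+\tau},\qquad B_y(r)=\mathbb E_{K\sim\mathrm{Bin}(n,r)}\,b_y(c_K).$$

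As the source paper shows, the expected score-function update of the logit of $r$ is

$$g(r)=pB_1-(1-p)B_0=(B_0+B_1)\{p-q_n(r)\},\qquad q_n=\frac{B_0}{B_0+B_1}.\tag{7}$$

Stability refers to the flow $\dot r=r(1-r)g(r)$.

**Theorem 4.1 (Finite-group phase; Theorem C.4 of the source paper).** The threshold $q_n$ is constant for $n=2,3$. If $n\ge4$ and $d_0\ne d_1$, then $q_n(r)=q_n(1-r)$ and $q_n$ is strictly monotone on $(0,1/2)$. In that case, each truth strictly between $q_n(0^+)$ and $q_n(1/2)$ gives exactly two interior roots of $g$, one stable and one unstable.

The source paper folds the binomial law and proves a monotone likelihood-ratio ordering. We instead note that $g$ is a positive multiple of a polynomial in the odds whose coefficients change sign at most twice. Appendix C gives the proof and rederives (7). The tool is classical: it is the variation-diminishing property of the binomial kernel (Karlin, 1968), which Peña et al. (2014) use to count equilibria of multiplayer games.

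## 5 CONCLUSION

Universal miscalibration under group normalization follows from $d_1<d_0<3d_1$, which is strict propriety written out at 1/2 and 3/4. These inequalities supply positive scales, unequal scales, and the direction of the shift, with one policy for all scores. With more outcomes, any two distinct reports that give the same outcome at least half the probability have unequal scales.

## REFERENCES

Anonymous. Proper scoring under group reward normalization: Target distortion and exact finite-group updates. Submission to ICLR 2027, 2026.

Michael Bereket and Jure Leskovec. Uncalibrated reasoning: GRPO induces overconfidence for stochastic outcomes. arXiv:2508.11800, 2025.

Tilmann Gneiting and Adrian E. Raftery. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102(477):359–378, 2007.

Tilmann Gneiting and Roopesh Ranjan. Comparing density forecasts using threshold- and quantile-weighted scoring rules. *Journal of Business & Economic Statistics*, 29(3):411–422, 2011.

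Samuel Karlin. *Total Positivity*, Volume I. Stanford University Press, 1968.

Jorge Peña, Laurent Lehmann, and Georg Nöldeke. Gains from switching and evolutionary stability in multi-player matrix games. *Journal of Theoretical Biology*, 346:23–33, 2014.

Leonard J. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66(336):783–801, 1971.

Mark J. Schervish. A general method for comparing probability assessors. *The Annals of Statistics*, 17(4):1856–1879, 1989.

Zhihong Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

Liqin Ye, Rongzhi Zhang, Xin Liu, Zheng Li, Yuan He, Qingyu Yin, Priyanka Nigam, and Chao Zhang. AlphaBet: Reinforcement learning for LLM event forecasting agents. arXiv:2610.22684, 2026.

**Guide to the appendix.** The appendices prove the supplementary results on one-sided policies (A), zero stabilizer (B), and finite groups (C). The main theorem uses none of them.

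## A ONE-SIDED POLICIES

*Proof of Proposition 3.3.* For any $x<z$, put $d_1(x,z)=S(z,1)-S(x,1)$ and $d_0(x,z)=S(x,0)-S(z,0)$. Strict propriety at $x$ and at $z$ says

$$o(x)\,d_1<d_0<o(z)\,d_1.$$

Since $0<o(x)<o(z)$, both gaps are positive. Every pair in the support of $\nu$ therefore satisfies $0<o(\ell)d_1<d_0<o(h)d_1$. Square these inequalities and sum them, using

$$\sigma_y^2=\sum_{x<z}\nu(x)\nu(z)\,d_y(x,z)^2.$$

This gives (5). The derivation of (4) holds for any positive divisors. By (5), $a_1<a_0$ when $\ell\ge1/2$, and $a_1>a_0$ when $h\le1/2$. ∎

## B MULTICLASS SCORES AT ZERO STABILIZER

*Proof of Proposition 3.5.* Fix $x\in\Delta_k^\circ$ with $x_1\ge1/2$. Consider

$$W=\{k^2,\dots,k^2+k\}\times\{1,\dots,k+1\}^{k-1},\qquad q(w)=\frac{w}{\sum_yw_y}.$$

Each $q(w)$ has first coordinate above $1/2$, because $k^2>(k-1)(k+1)$.

Suppose $w,w'\in W$ satisfy $w'=w+\lambda e_y$, where $\lambda>0$ and $e_y$ is the $y$th unit vector. Then $q(w')\ne q(w)$. For $D=S(q(w'),\cdot)-S(q(w),\cdot)$, strict propriety gives $w\cdot D<0<w'\cdot D$, so $D_y>0$.

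Thus each grid line in direction $y$ contains at most one point with $S(q(w),y)=S(x,y)$. Over all $y$, this excludes at most $k(k+1)^{k-1}$ of the $(k+1)^k$ points. Any remaining point gives a report $z=q(w)$ whose score differs from that of $x$ at every outcome. All $\sigma_y$ are then positive, and Theorem 3.4 applies at $\tau=0$. ∎

## C FINITE GROUPS

*Derivation of (7).* Let $Z_i$ indicate that report $i$ equals $z$, and put $K=\sum_iZ_i$. The centered reward is $d_1(Z_i-K/n)$ under outcome one and $-d_0(Z_i-K/n)$ under outcome zero. The group standard deviation under outcome $y$ is $d_yc_K$. The logit derivative of the log-probability of report $i$ is $Z_i-r$, and

$$\frac1n\sum_i(Z_i-K/n)(Z_i-r)=c_K^2.$$

The group-average update is therefore $b_1(c_K)$ under outcome one and $-b_0(c_K)$ under outcome zero. Taking expectations gives (7).

*Proof of Theorem 4.1.* Symmetry follows from $c_j=c_{n-j}$. For $n=2,3$, all nonzero $c_j$ coincide, so $B_0/B_1$ is constant.

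Let $n\ge4$ and $d_0\ne d_1$, and fix $p\in(0,1)$. With $t=r/(1-r)$,

$$\frac{g(r)}{(1-r)^n}=\sum_{j=1}^{n-1}\binom nj\,b_1(c_j)\,\{p-(1-p)\rho(c_j)\}\,t^j,\qquad \rho(c)=\frac{c+\tau/d_1}{c+\tau/d_0}.$$

The function $\rho$ is strictly monotone, while $c_j$ rises and then falls. Hence the coefficients change sign at most twice. They are not all zero, since $c_1\ne c_2$.

Descartes' rule of signs states that a nonzero real polynomial has no more positive roots than there are sign changes in its sequence of nonzero coefficients. So $q_n$ takes each value $p$ at most twice on $(0,1)$, and by symmetry at most once on $(0,1/2)$. Being continuous, it is strictly monotone there.

For $p$ strictly between $q_n(0^+)$ and $q_n(1/2)$, the function $p-q_n$ therefore has exactly two zeros, placed symmetrically about $1/2$. It crosses them in opposite directions. The downward crossing is stable and the upward crossing is unstable. ∎
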